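# Limits on the Reconstruction of Linear-Threshold Networks from Their Unsaturated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a linear-threshold network with $n$ nodes and $m$ inputs can be reconstructed from data with bounded noise. The method of Wang and Cortés discards the samples in a guard band around the thresholds. Its guarantee needs excitation from the samples retained at both the true and the estimated time constant. We determine what can be recovered when excitation is assumed at the true value only. Let $d=n+m$, and let $R$ be the ratio of noise to excitation in the maximum norm, so that error $2R$ is achievable when the retained samples are known. For bounded weights and noise that is small relative to the threshold, the feasible decay parameters fill a set of length $O(d^{3/2}R)$, and a list of $4nd$ networks achieves error $O(\sqrt d\,R)$. When $m$ is proportional to $n$, explicit worst-case data attain the exponent $3/2$, and error $d^{1/2-\delta}R$ can require $2^{\Omega(d^{\delta/4})}$ candidates, for fixed $0<\delta\le1/2$. The width of the band is critical. Any narrower band admits no such upper bounds. If excitation holds outside a band wider by a factor $\kappa\in(1,2]$, then $O(d/(\kappa-1))$ candidates achieve error $4R$.

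**Index Terms:** Linear-threshold networks; set-membership identification; bounded noise; lower bounds.

## I. Introduction

Linear-threshold networks describe the firing rates of interacting neural populations [2]. Each rate decays with a common time constant and is driven by a clipped linear function of the rates and inputs. A sample in which the clipping is inactive gives a linear equation for the parameters. However, the data do not say which samples these are, because the clipped term is visible only after the unknown decay has been subtracted.

Wang and Cortés [1] handle this by sweeping the scalar decay parameter $\alpha$. At each value, they discard the samples within a guard band of either threshold and fit the others. Their error is linear in the noise, provided that the samples retained at both the true and the estimated $\alpha$ are sufficiently exciting. Two improvements suggest themselves. One is to assume excitation at the true $\alpha$ only, so that the hypothesis does not refer to the output of the algorithm. The other is to narrow the band, so that fewer samples are lost. We determine how far each can be carried.

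*Literature review:* We work in the set-membership framework [3], where the object of study is the set of all models that could have produced the data. The results of [1] are sufficient conditions for identification. We know of no earlier bounds on the feasible set under the weaker hypothesis.

The closest results concern known thresholds. A rectified or clipped linear measurement map is injective exactly when its unsaturated rows span the space at every parameter value [4], [5]. Freeman and Haider [6] quantify this with dimension-free constants. We show that the analogous statement fails when the decay and the threshold are unknown. The recent work [7] designs exciting inputs for a different class of systems, with a known saturation map. Returning a list of candidates when no single estimate suffices is standard in coding theory and robust regression [8].

Our tools come from approximation theory. The exponent $3/2$ is that of Gluskin's theorem [9] on the uniform Kolmogorov widths of functions with an integrable second derivative. We use graphs of polynomials over finite fields as nearly disjoint sets, following Kautz and Singleton [10] and, for widths, Höllig [11]. We also use the facts that perturbed identity matrices have high rank [12] and that the comparison of integers has small approximate rank [13]. The versions that we need are proved below. What is new is that they govern this identification problem.

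*Statement of contributions:* Let $\kappa$ be the width of the guard band relative to that of [1], and let $R$ be the ratio of noise to excitation defined in (4). Under the prior bounds and the excitation condition of Section II, we obtain the following picture, where $d=n+m$.

| Band | Largest length of the set of feasible $\alpha$, divided by $R$ | Lists of networks |
|---|---|---|
| $\kappa<1$ | Unbounded, already for $n=m=1$ | No list length independent of $R$ gives error $O(R)$ |
| $\kappa=1$ | $\Theta(d^{3/2})$ | $4nd$ give error $8\sqrt d\,R$; error $d^{1/2-\delta}R$ can need $2^{\Omega(d^{\delta/4})}$ |
| $1<\kappa\le2$ | $\Theta\big(d\min\{\sqrt d,\frac1{\kappa-1}\}\big)$ | $\frac{8(d+3)}{\kappa-1}$ give error $4R$ |

The upper bounds hold for all $n$ and $m$ and any number of samples. The lower bounds in the last two rows are for $m$ proportional to $n$. They use worst-case noise and samples that need not lie on one trajectory, both of which [1] allows.

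For $\kappa=1$, the lower bounds hold with data, weights and excitation level all bounded by absolute constants. In particular, noise of order $d^{-3/2}$ can make every $\alpha\in(0,1)$ feasible, although the retained samples are uniformly exciting at every step of the sweep.

*Notation:* We write $v[i]$ for the $i$th entry of $v$, $e_c$ for a standard unit vector, and $\mathrm{col}$ for vertical stacking. The vector $\mathbf 1$ has all entries one, and $\mathbf 1_Q$ is the indicator of a set $Q$. We let $t_+=\max\{t,0\}$ and $[t]_0^s=\min\{t_+,s\}$, applied entrywise. The *cost* of a linear combination is the sum of the absolute values of its coefficients. A set is *$\Delta$-separated* if all its pairwise distances exceed $\Delta$. Length means outer Lebesgue measure.

## II. Problem Formulation

As in [1], consider the dynamics

$$x^+=\alpha x+[Wx+Bu]_0^s, \tag{1}$$

where $x\in\mathbb R^n_{\ge0}$, $u\in\mathbb R^m$, $m\le n$, $\alpha\in(0,1)$, and $W$ has zero diagonal. For a network $\Theta=(\alpha,W,B,s)$, let $\theta_i\in\mathbb R^d$ be the $i$th row of $[\,\alpha I+W\ \ B\,]$. The distance between two networks is $\max_i\|\theta_i-\theta_i'\|_\infty$. Like the error bound of [1], it involves $\alpha$ and the weights but not $s$.

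The data are triples $(x(k),u(k),x^+(k))$, $k=1,\dots,T$, with regressors $p(k)=\mathrm{col}(x(k),u(k))$. Given a noise level $\epsilon>0$, a network *explains* the data if each triple is entrywise within $\epsilon$ of a triple that has nonnegative state and satisfies (1).

**Assumption A** *(Prior bounds):* The networks considered have $s\ge1$, and each row of $[\,W\ B\,]$ has $\ell_1$ norm at most $\beta$. Moreover, $20\epsilon\max\{1,\max_k\|x(k)\|_\infty\}\le1$.

Any known positive lower bound on $s$ can be made equal to $1$ by a change of units. For each *entry* $(i,k)$, define

$$z_{ik}(\alpha)=x^+(k)[i]-\alpha\,x(k)[i],\qquad \bar z(\alpha)=\max_{i,k}z_{ik}(\alpha).$$

Given $\kappa\ge0$, the samples *retained* for node $i$ at $\alpha$ are

$$\mathcal M_i(\alpha)=\big\{k:\ \kappa(1+\alpha)\epsilon<z_{ik}(\alpha)<\bar z(\alpha)-2\kappa(1+\alpha)\epsilon\big\}. \tag{2}$$

For $\kappa=1$, this is exactly the rule of [1, Section V].

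**Assumption B** *(Excitation at $\alpha$):* For a given $\lambda>0$, every node $i$ and every $v\in\mathbb R^d$,

$$\max_{k\in\mathcal M_i(\alpha)}|p(k)^\top v|\ge\lambda\|v\|_\infty. \tag{3}$$

By the separating hyperplane theorem, (3) holds if and only if every $e_c$ is a combination of the retained regressors with cost at most $1/\lambda$.

The *feasible set* $\mathcal F$ consists of the networks that satisfy Assumption A, explain the data, and satisfy Assumption B at their own $\alpha$. Let $\mathcal A$ be the set of their values of $\alpha$, and put

$$\eta=(2+\beta)\epsilon,\qquad R=\eta/\lambda. \tag{4}$$

**Remark 2.1** *(Relation with the hypothesis of [1]):* The rank and eigenvalue conditions of [1] concern the samples retained at two values of $\alpha$ simultaneously. Assumption B concerns one value. It is stated node by node, as in the proof of [1, Proposition 4.4]. We use the maximum norm because the best $\lambda$ in (3) makes $R$ exactly the worst-case error of a linear regression on the retained samples with errors bounded by $\eta$. A lower bound $\lambda_{\min}^2$ on the eigenvalues of their Gram matrix implies (3) with $\lambda=\lambda_{\min}/\sqrt T$. Our upper bounds therefore apply under such a bound, but we claim sharpness only in terms of (3). □

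Every member of $\mathcal F$ could be the true network. We say that a list of networks *has error $\Delta$* if every member of $\mathcal F$ is within distance $\Delta$ of a network on the list. A maximal $\Delta$-separated subset of $\mathcal F$ is such a list.

**Problem 1:** Determine how large $\mathcal A$ can be relative to $R$, and how long a list must be to achieve a given error.

## III. Upper Bounds on the Feasible Set

In this section, Assumption A holds, $\kappa\ge1$, and $\mathcal F$ is nonempty. We first locate the values of $\alpha$ at which an entry can be saturated. Define the following subsets of $(0,1)$:

$$U_{ik}=\{\alpha:\ z_{ik}(\alpha)\ge\bar z(\alpha)-2(1+\alpha)\epsilon,\ \ z_{ik}(\alpha)\ge1-2\epsilon\},$$
$$Z_{ik}=\{\alpha:\ z_{ik}(\alpha)\le(1+\alpha)\epsilon\}.$$

A vector $\theta\in\mathbb R^d$ *fits* the entry $(i,k)$ if $|x^+(k)[i]-p(k)^\top\theta|\le\eta$. A network fits it if its row $\theta_i$ does.

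**Lemma 3.1** *(Structure of the saturated entries):*

**a.** *[Intervals]* $U_{ik}$ is an interval, and $Z_{ik}$ is closed upward in $(0,1)$. If $k\in\mathcal M_i(\alpha)$, then $\alpha\notin U_{ik}\cup Z_{ik}$.

**b.** *[Fit]* Every $\Theta\in\mathcal F$ satisfies $z_{ik}(\alpha)\ge-(1+\alpha)\epsilon$, and it fits $(i,k)$ unless $\alpha\in U_{ik}\cup Z_{ik}$.

**c.** *[Known retained set]* If $\Theta\in\mathcal F$ and $\theta$ fits $(i,k)$ for all $k\in\mathcal M_i(\alpha)$, then $\|\theta-\theta_i\|_\infty\le2R$.

*Proof:* **a.** The function $\bar z$ is convex, so $U_{ik}$ is convex. The condition defining $Z_{ik}$ reads $x^+(k)[i]-\epsilon\le\alpha(x(k)[i]+\epsilon)$, and $x(k)[i]\ge-\epsilon$. The last claim follows from (2).

**b.** Each $z_{ik}(\alpha)$ is within $(1+\alpha)\epsilon$ of the clipped term of the noise-free triple, which lies in $[0,s]$. This gives the first claim and also $\bar z(\alpha)\le s+(1+\alpha)\epsilon$. If the clipped term equals $s$, then $\alpha\in U_{ik}$. If it equals $0$, then $\alpha\in Z_{ik}$. Otherwise the noise-free triple satisfies the linear equation exactly, so the measured residual is at most $(1+\|\theta_i\|_1)\epsilon\le\eta$.

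**c.** By **a** and **b**, the row $\theta_i$ fits the same entries. Apply (3) to $\theta-\theta_i$. ∎

### A. Short lists of candidate networks

**Theorem 3.2** *(Size of the feasible set):* Under Assumption A, for every $\kappa\ge1$:

**a.** *[Networks]* Every $8\sqrt d\,R$-separated subset of $\mathcal F$ has at most $4nd$ elements.

**b.** *[Decay parameter]* Every $8\sqrt d\,R$-separated subset of $\mathcal A$ has at most $4d$ elements. Hence $\mathcal A$ has length at most $64\,d^{3/2}R$.

*Proof:* *Step 1: one interval per entry.* Let $\bar\alpha=\sup\mathcal A$. Split $\mathcal A$, and correspondingly $\mathcal F$, into two parts according to whether $\alpha\ge\bar\alpha-5\epsilon$. Suppose that $\alpha\in U_{ik}\cap\mathcal A$ and $\alpha'\in Z_{ik}\cap\mathcal A$, and write $\xi=x(k)[i]$. Then

$$(\alpha'-\alpha)\xi\ge1-4\epsilon\ge4/5.$$

Since $\xi\ge-\epsilon$, this forces $\xi\ge4/5$. Since $\xi\le1/(20\epsilon)$, it also gives $\alpha'-\alpha\ge16\epsilon$. Lemma 3.1b gives $z_{ik}(\bar\alpha)\ge-2\epsilon$, so $(\bar\alpha-\alpha')\xi\le4\epsilon$ and $\alpha'\ge\bar\alpha-5\epsilon$. Thus $\alpha$ and $\alpha'$ lie in different parts.

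Fix one part. At most one of $U_{ik}$ and $Z_{ik}$ meets it. Call that interval $I_{ik}$, and let $I_{ik}=\emptyset$ if neither does. Every network of the part with $\alpha\notin I_{ik}$ fits $(i,k)$.

*Step 2: a perturbed identity matrix.* Fix a node $i$. Consider $2d$ pairs of networks of the part, whose decay parameters satisfy

$$\alpha_1\le\alpha_1'\le\alpha_2\le\alpha_2'\le\dots\le\alpha_{2d}'.$$

Let $\vartheta_j,\vartheta_j'$ be their $i$th rows, and suppose that $\Delta=\min_j\|\vartheta_j'-\vartheta_j\|_\infty>0$. We claim that $\Delta\le8\sqrt d\,R$.

Put $v_j=(\vartheta_j'-\vartheta_j)/\|\vartheta_j'-\vartheta_j\|_\infty$, and choose a signed standard unit vector $f_j$ with $f_j^\top v_j=1$. Write $f_j$ as a combination, with cost at most $1/\lambda$, of the regressors retained at $\alpha_j$. For each of them, $I_{ik}$ lies on one side of $\alpha_j$. Let $a_j^+$ collect the terms whose interval is empty or lies to the right, and let $a_j^-$ collect the others. Doing the same at $\alpha_j'$ gives

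$$f_j=a_j^++a_j^-=\hat a_j^++\hat a_j^-.$$

Every network of the part with $\alpha\le\alpha_j$ fits the entries used in $a_j^+$. Every one with $\alpha\ge\alpha_j$ fits those used in $a_j^-$. The same holds at $\alpha_j'$. With $\mu=2R/\Delta$, we obtain

$$|v_l^\top a_j^+|\le\mu\ \ (l<j),\qquad |v_l^\top a_j^-|\le\mu\ \ (l\ge j),$$
$$|v_l^\top\hat a_j^+|\le\mu\ \ (l\le j),\qquad |v_l^\top\hat a_j^-|\le\mu\ \ (l>j).$$

Now define

$$g_j=a_j^+-\hat a_j^+=\hat a_j^--a_j^-=f_j-a_j^--\hat a_j^+,$$

and let $M[j,l]=g_j^\top v_l$. Using the three expressions for $l<j$, $l>j$ and $l=j$ respectively, we see that every entry of $I-M$ has absolute value at most $2\mu$. The $2d\times2d$ matrix $M$ has rank at most $d$, so $I-M$ acts as the identity on a subspace of dimension $d$. Its Frobenius norm therefore satisfies

$$d\le\|I-M\|_F^2\le16d^2\mu^2,$$

which proves the claim.

*Step 3: counting.* Sort an $8\sqrt d\,R$-separated subset of the part by $\alpha$. Each consecutive pair differs by more than $8\sqrt d\,R$ at some node. By Step 2, each node accounts for at most $2d-1$ pairs. The subset thus has at most $2nd$ elements, which proves **a**.

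If the values of $\alpha$ are themselves separated, node 1 accounts for every pair, because $\theta_1[1]=\alpha$. This gives at most $2d$ values per part. Hence $4d$ intervals of length $16\sqrt d\,R$ cover $\mathcal A$. ∎

### B. Impact of a wider guard band

A wider band retains fewer samples, so it makes Assumption B stronger. The next result shows that any fixed widening removes the factor $\sqrt d$.

**Theorem 3.3** *(Wider guard band):* Under Assumption A, let $1<\kappa\le2$. Every $4R$-separated subset of $\mathcal F$ has at most $8(d+3)/(\kappa-1)$ elements. Hence $\mathcal A$ has length at most $64(d+3)R/(\kappa-1)$.

*Proof:* Let $\gamma=\kappa-1$, and take a finite $4R$-separated subset. By Lemma 3.1c, for any two of its members, some entry retained at the first is not fitted by the second. In particular, the members have distinct values of $\alpha$.

*Step 1: each $U_{ik}$ contains at most $8/\gamma$ members.* Change variable to $t=\alpha/(1+\alpha)$. The function $\zeta_{ik}=z_{ik}/(2(1+\alpha)\epsilon)$ is affine in $t$. Hence $\phi_{ik}=\max_{i',k'}\zeta_{i'k'}-\zeta_{ik}$ is convex and nonnegative.

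Let $t_1<\dots<t_r$ correspond to the members in one set $U_{ik}$. We may assume $r\ge3$. Write $\phi_0=\phi_{ik}$, $\ell=t_r-t_1$ and $o_j=|\phi_0(t_{j+1})-\phi_0(t_j)|$. On $[t_1,t_r]$, the convex function $\phi_0$ takes values in $[0,1]$, so $\sum_jo_j\le2$.

Suppose that $t_{j+1}\le(t_1+t_r)/2$. Choose an entry that is retained at $t_j$ and not fitted by the member at $t_{j+1}$, and let $\phi,\zeta$ be its functions. If $t_{j+1}$ lies in its set $U$, put $\psi=\phi-\phi_0$. Otherwise $t_{j+1}$ lies in its set $Z$, and we put $\psi=2\zeta$. In both cases $\psi$ is affine, and (2) and Lemma 3.1b give

$$\psi(t_j)-\psi(t_{j+1})>\gamma-o_j,\qquad\psi(t_{j+1})\le1,\qquad\psi(t_r)\ge-1.$$

The last two inequalities show that the slope of $\psi$ is at least $-4/\ell$. Therefore

$$\gamma<o_j+4(t_{j+1}-t_j)/\ell.$$

If $t_j\ge(t_1+t_r)/2$, the same inequality follows by exchanging $t_j$ with $t_{j+1}$ and using $t_1$ in place of $t_r$. At most one index $j$ falls under neither case. Summing over the others gives $(r-2)\gamma\le6$, so $r\le8/\gamma$.

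*Step 2: a Radon point.* Let $Q=\lfloor8/\gamma\rfloor$, and suppose that there are more than $(d+3)Q$ members. Sort them by $\alpha$ and select those in positions $1,1+Q,\dots,1+(d+3)Q$. By Step 1, no interval $U_{ik}$ contains two selected members.

Fix a node $i$. By Radon's theorem, the $i$th rows of the first $d+2$ selected members split into two classes whose convex hulls share a point $\theta$. Let $k$ be retained for node $i$ at one of the last two selected members. Since $Z_{ik}$ is closed upward, it contains none of the first $d+2$. Hence at most one of these fails to fit $(i,k)$. All rows in one of the two classes therefore fit $(i,k)$, and so does $\theta$.

By Lemma 3.1c, the $i$th rows of the last two selected members are both within $2R$ of $\theta$. This holds for every $i$, which contradicts their separation. The bound on the length follows by covering, as before. ∎

## IV. Construction of Ambiguous Data

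In this section, we reduce the design of data with a large feasible set to a problem about functions of one variable. We use the following observation. Suppose that $W=0$, $x(k)[i]\ge\epsilon$, and the clipped term $g=[Bu(k)]_0^s[i]$ satisfies

$$|g-z_{ik}(\alpha)|\le(1+\alpha)\epsilon. \tag{5}$$

Subtract $(g-z_{ik}(\alpha))/(1+\alpha)$ from $x(k)[i]$ and add it to $x^+(k)[i]$. This perturbation is admissible, makes the entry satisfy (1) exactly, and affects no other entry.

Fix $\kappa\in[1,2]$, $K\ge1$, and $0<\epsilon\le1/(20K^2)$. Let $N=\lceil\sqrt n\,\rceil$ and $1\le r\le m-1-2N$. Let $J\subset(0,1)$ be nonempty, and let $b:J\to\mathbb R^r$ satisfy

$$b(\alpha)[1]=1-\alpha,\qquad\|b(\alpha)\|_1\le2.$$

A *probe* is a triple $(w,y,I)$ with $w\in\mathbb R^r$, $\|w\|_\infty\le16$ and $|y|\le1$, where $I$ is empty or a closed subinterval of $[-2,3]$ of length $2/K$. Its *response* $f(\alpha)=y+w^\top b(\alpha)$ is required to satisfy

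$$f\ge-\epsilon\ \text{ on }J,\qquad f\le\epsilon\ \text{ on }J\setminus I. \tag{6}$$

The probe is *available* at $\alpha\in(0,1)$ if $I=\emptyset$ or $\mathrm{dist}(\alpha,I)>2(\kappa-1)/K$. Each probe will become a sample whose response is hidden by saturation on $I$.

**Proposition 4.1** *(Realization by network data):* Let $\Gamma\ge1$. Suppose that, for a finite family of probes and every $\alpha\in(0,1)$, each $e_c\in\mathbb R^r$ is a combination with cost at most $\Gamma$ of the vectors $w$ of the probes available at $\alpha$. Then there are data with the following properties.

**a.** *[Size]* There are at most three samples per probe and $O(n^2)$ other samples. All data entries have absolute value at most $17$, and all state entries $x(k)[i]$ lie in $[0,1]$.

**b.** *[Ambiguity]* For every $\alpha\in J$, the data are explained by a network with decay $\alpha$ and $W=0$ that satisfies Assumption A with $\beta=7$. Each row of its matrix $B$ contains $b(\alpha)$ in fixed positions.

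**c.** *[Excitation]* Assumption B holds at every $\alpha\in(0,1)$ with $\lambda=1/(44\Gamma)$.

*Proof:* By appending zero coordinates to $b$, each with a probe $(e_c,0,\emptyset)$, we may assume that $r=m-1-2N$. We also add the probe $(0,0,[0,2/K])$, so that some interval is nonempty.

*The networks.* Place the nodes in distinct cells of an $N\times N$ grid. Write $u=\mathrm{col}(u_0,u_b,u_a)\in\mathbb R\times\mathbb R^r\times\mathbb R^{2N}$, where $u_a$ has one *address* entry for each row and each column of the grid. For $\alpha\in J$, node $i$ has weight $1$ on $u_0$, weights $b(\alpha)$ on $u_b$, and weight $-2$ on each of its own two addresses. Its other weights are zero, so its row has $\ell_1$ norm at most $7$. The threshold is

$$s=P(\alpha)-(1+\alpha)\epsilon,\qquad P(\alpha)=4+K^2\epsilon(4-\alpha)^2.$$

On $[0,1]$, we have $4\le P\le5$ and $s\ge3$.

*The samples.* We list samples as $(x,u_0,u_b,u_a;x^+)$.

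(i) A *rectangle* $Q$ is either the whole grid or the product of one or two rows with one or two columns. Let $a_Q\in\{0,1\}^{2N}$ vanish exactly on its rows and columns. For each rectangle, include
$$(0,1,0,a_Q;\mathbf 1_Q)\qquad\text{and}\qquad(\mathbf 1_Q,1,e_1,a_Q;2\cdot\mathbf 1_Q).$$

(ii) For each address $c$, include $(0,1,0,e_c/4;x^+)$. Here $x^+[i]=1/2$ if $c$ is an address of node $i$, and $x^+[i]=1$ otherwise.

(iii) Given $w$, $y$ and an affine function $z(\alpha)=z(0)-\xi\alpha$, the associated *line sample* is
$$\big(\xi\mathbf 1,\ z(1)+y,\ \xi e_1+w,\ 0;\ z(0)\mathbf 1\big).$$
For each probe with $I=\emptyset$, include its line sample with $z(\alpha)=2-\alpha$. For each probe with $I=[t_1,t_2]$, include its line sample with
$$z(\alpha)=P(\alpha)-2(1+\alpha)\epsilon-K^2\epsilon(\alpha-t_1)(\alpha-t_2). \tag{7}$$
For each endpoint $t\in\{t_1,t_2\}$, also include the line sample with $w=0$, $y=0$ and
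$$z(\alpha)=P(\alpha)-K^2\epsilon(\alpha-t)^2. \tag{8}$$

**a.** The quadratic terms cancel in (7) and (8). The resulting values of $\xi$ are $2\epsilon+K^2\epsilon(8-t_1-t_2)$ and $K^2\epsilon(8-2t)$, and both lie in $[\epsilon,1]$. For $\alpha\in[0,1]$, we have $-K^{-2}\le(\alpha-t_1)(\alpha-t_2)\le9$ and $(\alpha-t)^2\le9$. Hence both functions satisfy $3\le z\le P$ on $[0,1]$. The stated bounds follow, since there are $O(N^4)$ rectangles.

**b.** In the samples (i), a node of $Q$ receives $1$ or $2-\alpha$, and every other node receives a negative value. Thus these samples satisfy (1) exactly, and so do the samples (ii).

In a line sample, every node receives $z(\alpha)+f(\alpha)>0$, where $f$ is the response. Its clipped term is $g=\min\{z+f,s\}$. Since $f\ge-\epsilon$ and $z\le P$, we have $g\ge z-(1+\alpha)\epsilon$. If $f\le\epsilon$, then $g\le z+\epsilon$. Otherwise $\alpha\in I$, and (7) gives $g\le s\le z+(1+\alpha)\epsilon$. So (5) holds in all cases.

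**c.** Fix $\alpha\in(0,1)$ and a node $i$. Since $\bar z\ge3$, $\kappa\le2$ and $\epsilon\le1/20$, every entry with $z_{ik}(\alpha)\in[1/2,2]$ is retained. This covers the samples (i) with $i\in Q$, the samples (ii), and the probes with $I=\emptyset$.

Next, take an available probe with nonempty interval. Let $t$ be the endpoint nearest to $\alpha$, and put $\delta=|\alpha-t|$. Then $(\alpha-t_1)(\alpha-t_2)=\delta^2+2\delta/K$, so (8) exceeds (7) by

$$2(1+\alpha)\epsilon+2K\epsilon\delta>2(1+\alpha)\epsilon+4(\kappa-1)\epsilon\ge2\kappa(1+\alpha)\epsilon.$$

The line sample of this probe is therefore retained as well.

It remains to express each unit vector of $\mathbb R^d$ through the retained regressors.

- The unit vector of $u_0$ is the regressor of the first sample for the whole grid, so it has cost $1$. By (ii), each address unit vector then has cost at most $8$.
- For $i\in Q$, the difference of the two regressors in (i) is $\mathrm{col}(\mathbf 1_Q,0,e_1,0)$, which has cost at most $2$.
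- Subtracting multiples of these vectors from the regressor of an available probe leaves $\mathrm{col}(0,0,w,0)$, with cost at most $1+2+6=9$. Each unit vector of the block $u_b$ thus has cost at most $9\Gamma$.
- Consequently, $\mathrm{col}(\mathbf 1_Q,0,0,0)$ has cost at most $9\Gamma+2$ whenever $i\in Q$. By inclusion and exclusion, the indicator of any node is a signed sum of the indicators of at most four rectangles containing $i$. Each state unit vector thus has cost at most $36\Gamma+8\le44\Gamma$. ∎

Since $W=0$, these networks obey Dale's law for every assignment of cell types. The sign constraints of [1, Remark 3.2] therefore remove none of the ambiguity below.

## V. Examples and Lower Bounds

### A. Two small examples

The first example shows that the band of [1] cannot be narrowed in Theorem 3.2.

**Example 5.1** *(A narrower band):* Let $\kappa<1$, $n=m=1$ and $\epsilon\le1/40$. Take the three samples

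$$(x,u,x^+)=(1,1,3),\quad(1+2\epsilon,1,3-2\epsilon),\quad(1+2\epsilon,2,3-2\epsilon).$$

The last two have $z=\bar z-2(1+\alpha)\epsilon$, so they are retained at every $\alpha$. They express both unit vectors with cost at most $3$, which gives $\lambda=1/3$. By (5), the network with $B=3$ and $s=3-\alpha-(1+\alpha)\epsilon$ explains the data for every $\alpha$. Thus $\mathcal A=(0,1)$, however small the noise. □

The second shows that lists are unavoidable, even when Assumption B holds at every $\alpha$.

**Example 5.2** *(No single estimate suffices):* Let $\kappa\in[1,2]$, $n=m=8$, $r=1$, $K=16$, $\epsilon\le1/5120$ and $J=\{1/4,3/4\}$. The probes $(-1,3/4,[3/4,7/8])$ and $(1,-1/4,[1/8,1/4])$ have responses $\alpha-1/4$ and $3/4-\alpha$. At least one of them is available at each $\alpha\in(0,1)$. Proposition 4.1 gives data with $\lambda=1/44$ and $J\subset\mathcal A$. Every estimate of $\alpha$ has worst-case error at least $1/4$, however small the noise. □

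### B. Ambiguity of the time constant

For the rest of the section, assume that

$$\max\{1024,\ 4\sqrt n+6\}\le m\le n. \tag{9}$$

Then $m-1-2N\ge m/2$. Let $q$ be the largest power of two with $2q^2\le m/2$, so that $q\ge16$ and $q>\sqrt m/4$. The graph of a polynomial over $\mathbb F_q$ has an indicator vector $\chi\in\{0,1\}^{q^2}$ with $\chi^\top\chi=q$. Two distinct polynomials of degree at most $\ell$ satisfy $\chi^\top\chi'\le\ell$.

**Theorem 5.3** *(Sharpness of the length bounds):* Assume (9), and let $\kappa\in[1,2]$. There are $\epsilon,\lambda>0$ and data with entries of absolute value at most $17$ such that Assumption A holds with $\beta=7$, Assumption B holds at every $\alpha\in(0,1)$, and

$$\mathcal A=(0,1),\qquad R\le C\Big(m^{-3/2}+\frac{\kappa-1}{m}\Big),$$

where $C$ is an absolute constant. For $\kappa=1$, one can take $\lambda=1/528$ and some $\epsilon\le1088\,m^{-3/2}$.

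*Proof:* We apply Proposition 4.1 with $J=(0,1)$ and $r=2q^2$.

*Step 1: the curve $b$.* For a dyadic interval $D\subset[0,1]$, let $\Lambda_D$ be the tent function that vanishes outside $D$ and equals $1$ at its midpoint. The function $G(\alpha,t)=\min\{\alpha,t\}-\alpha t$ has the classical Faber–Schauder expansion

$$G(\alpha,t)=\sum_D\tfrac{|D|}{4}\Lambda_D(t)\Lambda_D(\alpha).$$

Indeed, the value of $G(\cdot,t)$ at the midpoint of $D$, minus the mean of its values at the endpoints, is $|D|\Lambda_D(t)/4$.

Let $\mathcal G=q^{-3}\mathbb Z\cap[0,1]$. For $t\in\mathcal G$, only intervals with $|D|>q^{-3}$ contribute. Call such an interval *coarse* if $|D|>q^{-2}$ and *fine* otherwise. There are $q^2-1$ coarse intervals and fewer than $q^3$ fine ones. Assign to each fine $D$ its own polynomial of degree at most $2$, with indicator $\chi_D$. Define

$$S(\alpha)=\sum_{D\text{ fine}}|D|^{1/2}\Lambda_D(\alpha)\chi_D.$$

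At most one tent of each length is nonzero at $\alpha$, so the coefficients in this sum add up to at most $4/q$. Set

$$b(\alpha)=\mathrm{col}\Big(1-\alpha,\ \big(\tfrac{|D|}4\Lambda_D(\alpha)\big)_{D\text{ coarse}},\ \tfrac1{4q^2}S(\alpha)\Big),$$
$$w(t)=\mathrm{col}\Big(0,\ \big(\Lambda_D(t)\big)_{D\text{ coarse}},\ qS(t)\Big).$$

The entries of the last block of $b$ lie in $[0,q^{-3}]$. Also $\|b\|_1\le1+1/2+1/q\le2$ and $\|w(t)\|_\infty\le4$.

For $t\in\mathcal G$, expand $w(t)^\top b(\alpha)$. The coarse terms and the diagonal fine terms add up to $G(\alpha,t)$. The terms from two distinct fine intervals add up to at most $\frac1{4q}\cdot2\cdot(4/q)^2$. Hence

$$|w(t)^\top b(\alpha)-G(\alpha,t)|\le8q^{-3}. \tag{10}$$

If $t\in q^{-2}\mathbb Z$, then $S(t)=0$ and the error is zero.

*Step 2: representing piecewise linear functions.* Let $F$ be continuous and piecewise linear on $[0,1]$, with knots in $\mathcal G$. Let $j_t$ be the jump of its slope at an interior knot $t$. Then

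$$F(\alpha)=F(1)+(F(0)-F(1))(1-\alpha)-\sum_tj_tG(\alpha,t).$$

Define $\pi(F)=(F(0)-F(1))e_1-\sum_tj_tw(t)$. The map $\pi$ is linear and vanishes on constants. By (10),

$$|F(1)+\pi(F)^\top b(\alpha)-F(\alpha)|\le8q^{-3}\sum_{t\notin q^{-2}\mathbb Z}|j_t|. \tag{11}$$

Suppose that $F=b(\cdot)[c]$ is a coordinate from the first two blocks. Its knots lie in $q^{-2}\mathbb Z$, so the error in (11) is zero and the last block of $\pi(F)$ vanishes. These coordinates and the constant function are linearly independent. It follows that

$$\pi\big(b(\cdot)[c]\big)=e_c. \tag{12}$$

*Step 3: the probes.* Take $K=1$ if $\kappa=1$, and $K=q^2$ otherwise. Let $\rho$ be the least multiple of $q^{-3}$ that is at least $q^{-3}+2(\kappa-1)/K$. Put $\epsilon=K^{-2}(\rho+16q^{-3})$. Then

$$K^2\epsilon\le18q^{-3}+2(\kappa-1)q^{-2}\le1/20. \tag{13}$$

We use three families of functions, all restricted to $[0,1]$.

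- *Hats.* For $c\in K^{-1}\mathbb Z\cap[0,1]$, let $H_c(\alpha)=(1/K-|\alpha-c|)_+$. Use the probe $\big(\pi(H_c),H_c(1),[c-1/K,c+1/K]\big)$.
- *Wedges.* For $t\in\mathcal G$, let $c(t)$ be the least multiple of $1/K$ that is at least $t$. Let $V_t$ equal $\alpha-t$ on $[t,c(t)]$, decrease linearly to zero on $[c(t),c(t)+1/K]$, and vanish elsewhere. Use the probe $\big(K^{-2}\pi(V_t),K^{-2}V_t(1),[t,t+2/K]\big)$.
- *Ramps.* For $t\in\mathcal G$, let $Y_t(\alpha)=\min\{\rho,(\alpha-t)_+\}$. Use the probe $\big(K^{-2}\pi(Y_t),K^{-2}Y_t(1),\emptyset\big)$.

We also use the probes formed in the same way from the reflections of these functions and intervals under $\alpha\mapsto1-\alpha$. Finally, we use $(K^{-2}e_c,0,\emptyset)$ for each coordinate $c$ of the last block, whose response lies in $[0,\epsilon]$.

Each of the functions takes values in $[0,1]$ and has $\sum_t|j_t|\le4$, so the size requirements on probes hold. The error in (11) is zero for hats, at most $8q^{-3}$ for wedges, and at most $16q^{-3}$ for ramps. Hats and wedges vanish outside their intervals, and ramps are at most $\rho$. Thus (6) holds for every probe.

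*Step 4: the cost.* Fix $\alpha_0\in(0,1)$, and choose $t_0\in\mathcal G$ with $t_0\le\alpha_0<t_0+q^{-3}$. For $t\in\mathcal G$ with $t\ge t_0$, put $t'=t+\rho$. On $[0,1]$,

$$(\alpha-t)_+=Y_t+V_{t'}+\sum_{c(t')<c\le1}K(c-t')H_c,$$

where the last two terms are absent if $t'\ge1$. The nonempty intervals of these probes lie in $[t_0+\rho,\infty)$, so all the probes are available at $\alpha_0$. Each of the three terms contributes cost at most $K^2$. Hence $\pi((\cdot-t)_+)$ has cost at most $3K^2$. By reflection, the same holds for $\pi((t-\cdot)_+)$ when $t\le t_0$.

A coordinate from the first two blocks of $b$ is $1$-Lipschitz and has $\sum_t|j_t|\le2$. Expanding it about $t_0$ writes it as a constant plus a combination, with cost at most $4$, of the functions $(\alpha-t)_+$ with $t\ge t_0$ and $(t-\alpha)_+$ with $t\le t_0$. By (12), its unit vector has cost at most $12K^2$. The unit vectors of the last block have cost at most $K^2$.

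Proposition 4.1 now applies with $\Gamma=12K^2$. It gives $\mathcal A=(0,1)$ and $\lambda=1/(528K^2)$. Since $R=9\epsilon/\lambda$ and $q>\sqrt m/4$, the bound on $R$ follows from (13). For $\kappa=1$, we have $K=1$ and $\epsilon=17q^{-3}\le1088\,m^{-3/2}$. ∎

When $m$ is proportional to $n$, Theorem 5.3 matches the smaller of the length bounds in Theorems 3.2 and 3.3, up to a constant that is uniform over $\kappa\in[1,2]$.

### C. Ambiguity of the weights

Theorem 3.2 locates $\alpha$ to within $R$ using $O(d^{3/2})$ candidates. For the weights, no list of polynomial length can reduce the factor $\sqrt d$ to a smaller power of $d$.

**Theorem 5.4** *(Long lists are necessary):* Assume (9), and let $\kappa=1$ and $0<\epsilon\le1/m$. Let $\ell$ be an integer with $1\le\ell\le\sqrt m/4$. There are data with $T=O(\ell2^\ell+n^2)$ and entries of absolute value at most $17$ such that:

**a.** *[Excitation]* Assumption A holds with $\beta=7$, and Assumption B holds at every $\alpha\in(0,1)$ with $\lambda=1/88$.

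**b.** *[Separation]* $\mathcal F$ contains $2^\ell$ networks, any two of which differ by more than $\sqrt m\,\epsilon/(4\ell^4)$ in some entry of $B$.

Consequently, for $0<\delta\le1/2$, there are such data on which every list with error $m^{1/2-\delta}R$ has at least $2^{\lfloor m^{\delta/4}/9\rfloor}$ members.

*Proof:* We apply Proposition 4.1 with $K=1$. Order the words $\nu\in\{0,1\}^\ell$ lexicographically. Choose strictly increasing numbers $\alpha_\nu\in[1/2,1/2+\epsilon]$, and let $J$ be the set of these numbers.

A *token* is a triple consisting of a nonempty word of length at most $\ell$, a position $c\in\{1,\dots,\ell\}$, and a bit. There are fewer than $4\ell2^\ell\le q^{\ell+1}$ tokens. Assign to each token $\tau$ its own polynomial of degree at most $\ell$, with indicator $\chi_\tau$. For words $\nu,\mu\in\{0,1\}^\ell$ and a position $c$, define

$$\mathcal S(\nu)=\{(\omega,c',\nu[c']):\ \omega\text{ is a nonempty prefix of }\nu,\ 1\le c'\le\ell\},$$
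$$\mathcal S'(\mu,c)=\{(\mu[1]\cdots\mu[j-1]\,1,\ c,\ 1-\mu[c]):\ \mu[j]=0\}.$$

These sets have $\ell^2$ and at most $\ell$ elements, respectively. They share exactly one token if $\nu>\mu$ and $\nu[c]\ne\mu[c]$, and none otherwise.

Put $h=q\epsilon/\ell^4$, and set

$$b(\alpha_\nu)=\mathrm{col}\Big(1-\alpha_\nu,\ h\nu,\ \frac{h\ell}q\sum_{\tau\in\mathcal S(\nu)}\chi_\tau\Big),\qquad w_{\mu c}=\mathrm{col}\Big(0,\ 0,\ \frac1\ell\sum_{\tau\in\mathcal S'(\mu,c)}\chi_\tau\Big).$$

The dimension is $1+\ell+q^2\le2q^2$. The entries of the last block of $b$ lie in $[0,\epsilon]$, so $\|b\|_1\le1+2q^2\epsilon\le2$. In the product $w_{\mu c}^\top b(\alpha_\nu)$, there are at most $\ell^3$ pairs of distinct tokens, and each contributes at most $h\ell/q$. Hence

$$0\le w_{\mu c}^\top b(\alpha_\nu)-h\,\mathbf 1\{\nu>\mu,\ \nu[c]\ne\mu[c]\}\le\epsilon. \tag{14}$$

Let $\alpha_\mu^-$ and $\alpha_\mu^+$ be the left and right neighbors of $\alpha_\mu$ in $J\cup\{0,1\}$. For every $\mu$ and $c$, use the two probes

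$$\big(w_{\mu c},\ 0,\ [\alpha_\mu^+,\alpha_\mu^++2]\big),\qquad\big((1-2\mu[c])e_{1+c}-w_{\mu c},\ h\mu[c],\ [\alpha_\mu^--2,\alpha_\mu^-]\big).$$

The first satisfies (6) by (14). The two responses at $\alpha_\nu$ add up to $h\,\mathbf 1\{\nu[c]\ne\mu[c]\}$. The second response is therefore $h\,\mathbf 1\{\nu<\mu,\ \nu[c]\ne\mu[c]\}$ minus a number in $[0,\epsilon]$, so it also satisfies (6).

Both probes are available on $(\alpha_\mu^-,\alpha_\mu^+)$, and their vectors add up to $\pm e_{1+c}$. These open intervals cover $(0,1)$. For the remaining coordinates, use the probe $(e_1,-1/2,\emptyset)$ and, for each coordinate $c$ of the last block, the probe $(e_c,0,\emptyset)$.

Proposition 4.1 now applies with $\Gamma=2$, which proves **a** and the bound on $T$. Distinct words give vectors $b$ that differ by $h>\sqrt m\,\epsilon/(4\ell^4)$ in some entry, which proves **b**.

Finally, $R=792\epsilon$. Take $\ell=\lfloor m^{\delta/4}/9\rfloor$, the last claim being trivial if this is zero. The separation then exceeds $\frac{6561}4m^{1/2-\delta}\epsilon>2m^{1/2-\delta}R$. No member of a list can be within $m^{1/2-\delta}R$ of two of these networks. ∎

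**Remark 5.5** *(Number of regions in the sweep):* Algorithm 2 of [1] visits $O(nT)$ regions on which the retained sets are constant. By Lemma 3.1c, one feasible network from each region that contains any gives a list with error $2R$. Now take $m=n$ large and $\ell=\lfloor m^{1/8}/11\rfloor$ in Theorem 5.4. The separation exceeds $4R$, and $2^\ell\le T=O(\ell2^\ell)$. On these data, every list with error $2R$ needs $\Omega(T/\log T)$ members. At this accuracy, the number of candidates produced by the sweep is thus optimal in the worst case up to a factor $O(n\log T)$. □

## VI. Conclusions

Excitation at the true time constant alone does not identify a linear-threshold network, but under Assumption A it confines the network to a short list. With the guard band of Wang and Cortés, the price of not knowing the retained samples is a factor $d^{3/2}$ in the length of the set of feasible decay parameters, and a factor $\sqrt d$ in the error of short lists. Both exponents are optimal when $m$ is proportional to $n$. Their band is the narrowest for which these bounds hold, and excitation outside a band twice as wide gives error $4R$ with at most $8(d+3)$ candidates.

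Several questions remain open. Our lower bounds use many inputs, place the ambiguous weights in $B$, and rely on worst-case noise and unconnected samples. We have not determined the sharp orders for $m\ll n$, for a single trajectory, or for random noise. Our upper bounds establish that short lists exist, and we make no claim about the cost of computing them.

## References

[1] X. Wang and J. Cortés, "Efficient reconstruction of neural mass dynamics modeled by linear-threshold networks," arXiv:2308.14231, 2023.

[2] P. Dayan and L. F. Abbott, *Theoretical Neuroscience*. MIT Press, 2001.

[3] M. Milanese and A. Vicino, "Optimal estimation theory for dynamic systems with set membership uncertainty: An overview," *Automatica*, vol. 27, 1991.

[4] M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, and M. de Hoop, "Globally injective ReLU networks," *Journal of Machine Learning Research*, vol. 23, 2022.

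[5] W. Alharbi, D. Freeman, D. Ghoreishi, B. Johnson, and N. L. Randrianarivony, "Declipping and the recovery of vectors from saturated measurements," arXiv:2402.03237, 2024.

[6] D. Freeman and D. Haider, "Optimal lower Lipschitz bounds for ReLU layers, saturation, and phase retrieval," arXiv:2502.09898, 2025.

[7] A. M. Annabi, J.-B. Pomet, D. Prandi, and L. Sacchelli, "Controlled excitation for identification of nonlinear systems with saturated outputs," arXiv:2611.09188, 2026.

[8] S. Karmalkar, A. Klivans, and P. Kothari, "List-decodable linear regression," in *Advances in Neural Information Processing Systems*, 2019.

[9] E. D. Gluskin, "On a problem concerning diameters," *Soviet Mathematics Doklady*, vol. 15, 1974.

[10] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Transactions on Information Theory*, vol. 10, 1964.

[11] K. Höllig, "Approximationszahlen von Sobolev-Einbettungen," *Mathematische Annalen*, vol. 242, 1979.

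[12] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combinatorics, Probability and Computing*, vol. 18, 2009.

[13] N. Alon, T. Lee, A. Shraibman, and S. Vempala, "The approximate rank of a matrix and its algorithmic applications," in *Proc. ACM Symposium on Theory of Computing*, 2013.
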